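# One-Round Iceberg Detection on Trees without Shared Randomness: A Threshold at Gap $n^{3/4}$

Claude

*Autonomous unpublished manuscript*

***Abstract*—Summable sketches detect a globally frequent element in one upward pass through any tree, provided that all nodes use the same random hash functions. Over a universe of size $n$, polylogarithmic messages then suffice when icebergs exceed all other counts by a factor of $n^{1/2}$. Deterministic protocols need a factor of nearly $n$. We show that if each node has only its own random coins, the critical factor is $n^{3/4}$. For every fixed $0<\epsilon\le 1/4$ and large $n$, a gap of $n^{3/4-\epsilon}$ forces messages of $n^{\Omega(\epsilon^2)}$ bits on a complete binary tree, as long as non-icebergs may have counts up to $5/\epsilon$. At gap $n^{3/4}$, an algorithm that uses no hashing sends $O(\log^3 n)$ bits per link on every tree, for nonnegative counts and a polynomially bounded threshold.**

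**The lower bound holds for arbitrary merging rules. It also shows that, without a common seed, mergeable summaries for $\ell_2$ heavy hitters need polynomial size.**

## I. Introduction

Routers and sensors often report to a server along a spanning tree, each node combining the reports of its children into one short message. A basic query in such a system asks whether some element is an *iceberg*, that is, whether its total count reaches a threshold $T$. An attacker can spread this count so thinly that no single node notices it.

Zhao, Lall, Ogihara and Xu [1] studied this query under a gap assumption: every other element has count at most $\lambda T$. Their algorithm sends $O(n\lambda^2)$ tug-of-war sketches [2] over each link, and they proved a nearly matching lower bound. The cost is the same on every tree because a parent can add the sketches it receives. Addition, however, requires all nodes to hold the same random hash functions, and the data must be chosen independently of them. Someone has to distribute a seed, and a single compromised node can disclose it.

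We ask whether this requirement can be removed. Suppose that every node may toss coins, and may even forward their outcomes, but that no random string is common to all nodes. We show that such *private-coin* protocols lie strictly between the deterministic and the shared-coin ones. In the table, $\tilde O$ hides factors polylogarithmic in $n$ and $T$. The critical gap is the value of $1/\lambda$, up to $n^{o(1)}$ factors, at which polylogarithmic messages become possible on all trees.

| Randomness | Bits per link that suffice | Critical gap |
|---|---|---|
| Shared [1], [3] | $\tilde O(1+n\lambda^2)$ | $n^{1/2}$ |
| **Private (this paper)** | $\tilde O(1+n\lambda^{4/3})$ | $n^{3/4}$ |
| None [4], [5] | $\tilde O(1+n\lambda)$ | $n$ |

The main result is the lower bound. Fix $0<\epsilon\le1/4$. If $1/\lambda\le n^{3/4-\epsilon}$, $\lambda T\ge5/\epsilon$ and $n$ is large, then private-coin protocols on a complete binary tree need messages of more than $n^{\epsilon^2/6000}$ bits. To our knowledge, no polynomial lower bound was known for such protocols at any gap $1/\lambda\ge\sqrt n$. The exponent $3/4$ is optimal. We make no such claim for $\epsilon^2/6000$, and for gaps well below $\sqrt n$ the known bound $\Omega(n\lambda^2)$ is stronger.

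### A. Where the exponent comes from

Suppose that an iceberg makes up a fraction $\rho$ of $N$ items. Divide the items into groups of size $s$ and sample two from each group, which needs no shared coins. The iceberg produces about $\rho^2N/s$ equal pairs. A background in which every element occurs twice produces at most about $N/s^2$. With $s=\sqrt N$, the iceberg becomes visible at $\rho\approx N^{-1/4}$.

To show that no protocol does polynomially better, we plant an iceberg and expand the distribution of each message in powers of $\rho$.

The first-order term is the one that a sketch exploits. We prove that, in a private-coin tree, almost everything a message reveals about an individual leaf lies in a fixed subspace of small dimension. A slight adjustment of the background cancels the iceberg in that subspace. With shared coins the subspace would depend on the seed, and this would be impossible.

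The second-order term records coincidences. We hide it by inserting duplicate pairs at every scale of the tree, which reduces it to roughly $\rho^2\sqrt N$. The remaining terms total roughly $\rho^4N$.

Section II defines the model. Section III proves the lower bound and Section IV gives the algorithm. Section V draws consequences, Section VI discusses earlier work, and Section VII concludes.

## II. Problem Definition

The nodes form a rooted tree, and each holds nonnegative integer counts for the elements of $[n]$. Let $c_i$ be the total count of element $i$, and let $F_1=\sum_i c_i$. We are given $T$ and $\lambda\in(0,1)$ with $\lambda T\ge1$, and are promised that no $c_i$ lies in $(\lambda T,T)$.

In a protocol of *cost* $S$, every non-root node sends one $S$-bit message to its parent. The message depends on the node's counts, its children's messages and its coins. The root must decide whether some $c_i\ge T$, and must be correct with probability at least $2/3$ on every input that satisfies the promise.

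A protocol is *private-coin* if different nodes have independent coins. Our lower bound allows the nodes to know the tree, to follow different rules, and to compute without limit. Our algorithm uses one merging rule and needs no knowledge of the tree.

## III. Lower Bound for Private Coins

*Theorem 1:* Fix $0<\epsilon\le1/4$ and let $g=\lceil2/\epsilon\rceil$. For all sufficiently large $n$, the following holds on a complete binary tree with $N=\Theta(n^{1-\epsilon})$ leaves, where each leaf holds one element of $[n]$ and the other nodes hold nothing. Any private-coin protocol that distinguishes the two cases below with probability at least $2/3$ has cost greater than $n^{\epsilon^2/6000}$.

- NO: every element occupies at most $2g$ leaves.
- YES: one element occupies at least $4g\,n^{3/4-\epsilon}$ leaves, and every other element at most $2g$.

*Corollary 2:* The same bound holds for iceberg detection whenever $1/\lambda\le n^{3/4-\epsilon}$ and $\lambda T\ge5/\epsilon$.

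*Proof:* We have $\lambda T\ge2g$. Give each leaf's element the count $\lfloor\lambda T/(2g)\rfloor\ge\lambda T/(4g)$. ∎

The rest of this section proves Theorem 1.

### A. Parameters and Tools

Suppose that a protocol of cost $S=\lfloor n^{\epsilon^2/6000}\rfloor$ exists. Let $h=4\lceil10/\epsilon\rceil$, let $K$ be the largest power of two with $K^h\le n^{1-\epsilon}$, and put

$$N=K^h,\qquad \sigma=2S,\qquad \delta=N^{-1/4},\qquad \rho=\delta K^{-9},\qquad \theta=K^{-4}.$$

Throughout, $h$ is constant and $n$ is sufficiently large. Since $h\le41/\epsilon$ and $K\ge n^{3/(4h)}/2$,

$$(6\sigma)^{2h}\le K. \tag{1}$$

Contract the binary tree into a complete $K$-ary tree of height $h$. Each internal node $v$ now applies a Markov kernel $\mathcal M_v$ to the messages of its $K$ children. We regard the answer as the first bit of a message sent by the root.

Let every node, with probability $2^{-S}$, replace its message by a uniformly random one. This adds at most $O(N2^{-S})=o(1)$ to the error. The protocol is now *smooth*: whatever a node receives, it sends each possible message with probability at least $e^{-\sigma}$.

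We write $u\prec v$ if $u$ is a proper descendant of $v$, and $j$ always denotes a leaf. Averages $\operatorname{avg}_i$ are over $[n]$. For $q\in\mathbb R^n$ we use the norm $\|q\|_1=\operatorname{avg}_i|q(i)|$. Divergence means Kullback–Leibler divergence in nats. We need three standard facts.

1. If a distribution on $s$ coordinates has divergence at most $\sigma$ from a product distribution, then its marginals on $r$ coordinates have average divergence at most $\sigma r/s$. This is the Han–Shearer inequality. The hypothesis holds if the density is at most $e^\sigma$.
2. A density $\ell$ of divergence $D$ satisfies $\mathbb E[\ell\,\mathbf 1\{\ell\ge e^2\}]\le D$. Indeed, $x\ln x-x+1$ is nonnegative, and is at least $x$ for $x\ge e^2$.
3. Independent centered random vectors $Z_u\in\mathbb R^d$, $d\ge3$, satisfy $\mathbb E\|\sum_uZ_u\|_\infty^2\le2e\ln d\,\sum_u\mathbb E\|Z_u\|_\infty^2$. This is Nemirovski's inequality [6].

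### B. What a Message Reveals about Single Leaves

This subsection applies to any smooth private-coin protocol on the $K$-ary tree. Let the leaves hold independent uniform elements $y_j$. Let $W_v$ be the message of $v$ and $P_v$ its law. Messages of siblings are independent.

*Lemma 3:* Let $v$ be an internal node and $r>0$. For each child $u$, let $(\xi_a)_{a\in I_u}$ be finitely many functions of $W_u$ with values in Euclidean spaces, such that $\sum_{a\in I_u}\|\xi_a\|\le r$ always. Then there are subspaces $E_a$ of dimension at most $K+1$ such that, for every $w$,

$$\sum_u\sum_{a\in I_u}\operatorname{dist}\big(\mathbb E[\xi_a\mid W_v=w],\,E_a\big)\le(\sigma+1)r .$$

*Proof:* The positive semidefinite matrix $\mathbb E[\xi_a\xi_a^{\mathsf T}/\|\xi_a\|]$, where $0/0=0$, has trace $\mathbb E\|\xi_a\|$. Let $E_a$ be spanned by $\mathbb E\xi_a$ and the top $K$ eigenvectors of this matrix. On $E_a^\perp$ its quadratic form is at most $\mathbb E\|\xi_a\|/K$ times the squared norm.

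Fix $w$. Choose $\psi_a\perp E_a$ of norm at most one such that $\langle\psi_a,\mathbb E[\xi_a\mid W_v=w]\rangle$ equals the distance in question. The variables $Z_u=r^{-1}\sum_{a\in I_u}\langle\psi_a,\xi_a\rangle$ are independent and centered, and $|Z_u|\le1$. By Cauchy–Schwarz,

$$\mathbb EZ_u^2\le\frac1r\sum_{a\in I_u}\mathbb E\frac{\langle\psi_a,\xi_a\rangle^2}{\|\xi_a\|}\le\frac1K .$$

Since $e^z\le1+z+z^2$ on $[-1,1]$, we get $\mathbb E\exp(\sum_uZ_u)\le e$. Jensen's inequality now gives

$$\mathbb E\Big[\sum_uZ_u\Bigm|W_v=w\Big]\le\ln\frac{e}{P_v(w)}\le\sigma+1. \qquad ∎$$

For $j\preceq v$, define the posterior density $q_{v,j}^w\in\mathbb R^n$ by

$$q_{v,j}^w(i)=n\Pr[y_j=i\mid W_v=w].$$

*Lemma 4:* There are subspaces $V_j\subseteq\mathbb R^n$, each containing the constants and of dimension less than $K^2$, such that for every $v$ and $w$,

$$\sum_{j\preceq v}\operatorname{dist}_{\|\cdot\|_1}(q_{v,j}^w,V_j)\le K^2 .$$

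Note that this sum may have as many as $K^h$ terms.

*Proof:* For a node $u$ with parent $v$, consider the density of $W_u$ given $W_v=w$, relative to $P_u$. Write it as $\alpha_u^w+\beta_u^w$, where $\alpha_u^w$ keeps the values that are at least $e^2$ and $\beta_u^w$ keeps the others. Facts 1 and 2 give the first of the following bounds. The second holds because $0\le\beta_u^w\le e^2$ and $\mathbb E\beta_u^w\le1$.

$$\sum_{u\text{ child of }v}\mathbb E\,\alpha_u^w(W_u)\le\sigma,\qquad \|\beta_u^w\|_{L^2(P_u)}\le e. \tag{2}$$

Let $\beta_u$ denote the random vector $\beta_u^{W_v}\in L^2(P_u)$.

We first construct subspaces $F_u\subseteq L^2(P_u)$ of dimension at most $h(K+1)$ such that, for every node $v$ of height $t$ and every $w$,

$$\sum_{a\prec v}\operatorname{dist}\big(\mathbb E[\beta_a\mid W_v=w],F_a\big)\le r_t, \tag{3}$$

where $r_0=0$ and $r_t=(\sigma+1)r_{t-1}+eK$. Start with zero subspaces and work upward.

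At a node $v$, for each child $u$ and each $a\prec u$, let $\xi_a$ be the component of $\mathbb E[\beta_a\mid W_u]$ orthogonal to the current $F_a$. Given $W_u$, the message $W_v$ is independent of everything below $u$. Hence $\mathbb E[\xi_a\mid W_v]$ is the corresponding component of $\mathbb E[\beta_a\mid W_v]$. If $t\ge2$, apply Lemma 3 with $r=r_{t-1}$ and replace $F_a$ by $F_a+E_a$. The children of $v$ themselves contribute at most $eK$ to (3). Enlarging subspaces preserves the earlier inequalities, so (3) follows. Also $1+r_h\le K(\sigma+1)^h$.

Next define $f_{j,j}^w=q_{j,j}^w$. If $u$ is the child of $v$ with $j\preceq u$, define

$$f_{v,j}^w=\mathbb E\big[\alpha_u^w(W_u)f_{u,j}^{W_u}\big],\qquad U_{u,j}\beta=\mathbb E\big[\beta(W_u)f_{u,j}^{W_u}\big]\quad(\beta\in L^2(P_u)).$$

By (2) and induction, $\sum_{j\preceq v}\|f_{v,j}^w\|_1\le\sigma^t$ at height $t$. Consequently

$$\sum_{j\preceq u}\|U_{u,j}\beta\|_1\le\sigma^h\|\beta\|_{L^2(P_u)} .$$

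We have $q_{v,j}^w=\mathbb E[q_{u,j}^{W_u}\mid W_v=w]$ and $\mathbb E[f_{u,j}^{W_u}\mid W_v=w]=f_{v,j}^w+U_{u,j}\beta_u^w$. Induction along the path from $j$ to $v$ therefore gives

$$q_{v,j}^w=f_{v,j}^w+\sum_{j\preceq a\prec v}U_{a,j}\,\mathbb E[\beta_a\mid W_v=w].$$

Let $V_j$ be spanned by the constants and the spaces $U_{a,j}F_a$, over all non-root $a\succeq j$. Its dimension is at most $1+h^2(K+1)<K^2$. By (3) and (1), the sum of distances is at most $\sigma^h(1+r_h)\le K^2$. ∎

### C. A Background of Duplicate Pairs

Define the *paired distribution* on $(y,y')\in[n]^s\times[n]^s$ as follows. Let $r=\lceil s/(50\sigma)\rceil$ and draw $z\in[n]^r$ uniformly. Write $z$ into a uniformly random ordered list of $r$ distinct positions of $y$, and into an independently chosen such list of positions of $y'$. Fill all other positions independently and uniformly. Each of $y$ and $y'$ is uniform.

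Consider a randomized map from $[n]^s$ to messages that produces every message with probability at least $e^{-\sigma}$ on every input. Let $P$ be its output law on uniform input. Let $p_w(i)$ be the expected number of occurrences of $i$ given output $w$, and let

$$H_w=\{i:p_w(i)\ge e^2s/n\}.$$

These are the elements that $w$ makes suspicious. The next lemma shows that pairing makes shared suspicions common.

*Lemma 5:* Apply two such maps, with independent coins, to a paired $(y,y')$. Their joint output law $J$ satisfies

$$J(w,w')\ge\frac{n}{400\sigma s}\,P(w)P'(w')\sum_{i\in H_w\cap H'_{w'}}p_w(i)\,p'_{w'}(i).$$

*Proof:* Fix $w,w'$ and let $H=H_w\cap H'_{w'}$. By Fact 1 and convexity, the distribution $p_w/s$ has divergence at most $\sigma/s$ from uniform. Fact 2 then gives $|H|/n\le\sigma/s$.

Let $\ell(z)$ and $\ell'(z)$ be the posterior densities of $z$ given $w$ and given $w'$. They are symmetric in the coordinates of $z$. The outputs are independent given $z$, so

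$$J(w,w')=P(w)P'(w')\,\mathbb E_z[\ell(z)\ell'(z)].$$

Write $z=(i,\bar z)$. Then $\ell(i,\bar z)=(np_w(i)/s)\,\ell_i(\bar z)$, where $\ell_i$ is the density of $\bar z$ given $w$ and $z_1=i$. Define $\ell_i'$ in the same way. We claim that

$$\mathbb E_{\bar z}\big[\ell_i\ell_i'\,\mathbf 1\{\bar z\text{ has no entry in }H\}\big]\ge1/8. \tag{4}$$

This is trivial if $r=1$. Otherwise, condition also on the position of $z_1$ in $y$. The other $s-1$ entries of $y$ then have density at most $e^\sigma$, and $\bar z$ is read from $r-1$ random positions among them. Since $50\sigma(r-1)\le s-1$, Fact 1 and convexity bound the divergence of $\ell_i$ by $1/50$.

Pinsker's inequality gives $\mathbb E(1-\ell_i)_+\le1/10$, so $\Pr[\ell_i<1/2]\le1/5$ for uniform $\bar z$. The same holds for $\ell_i'$. Moreover, $\bar z$ has an entry in $H$ with probability at most $(r-1)\sigma/s\le1/50$. This proves (4).

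Finally, sum over the $r$ disjoint events that a given coordinate of $z$ is the only one in $H$:

$$\mathbb E_z[\ell\ell']\ge r\sum_{i\in H}\frac1n\cdot\frac{np_w(i)}s\cdot\frac{np'_{w'}(i)}s\cdot\frac18 . \qquad ∎$$

We now insert pairs at every scale. For each node $v$, define a random transformation $\Phi_v$ of the input below $v$. At a leaf it is the identity. At an internal node it has two steps.

1. With probability $1/K$, discard the input below $v$. In that case choose two children uniformly, give them fresh paired inputs, and give the other children fresh uniform inputs.
2. Apply $\Phi_u$ independently below each child $u$.

From now on, $W_v$ denotes the message that $v$ sends when its leaves hold $\Phi_v(y)$. For each $y$, its law is also produced by the following smooth private-coin protocol on input $y$. With probability $1/K$, node $v$ replaces the tuple of messages it received by a sample from a fixed distribution $D_v$, namely the law of that tuple after a discard. It then applies $\mathcal M_v$.

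We apply Lemma 4 to this protocol, and $P_v$, $q_{v,j}^w$ and $V_j$ refer to it. Thus $P_v=\mathcal M_vR_v$, where

$$R_v=\Big(1-\frac1K\Big)\bigotimes_uP_u+\frac1KD_v .$$

For two children $u,u'$, let $J_{uu'}$ be the joint law of $W_u,W_{u'}$ on paired input. Then, pointwise,

$$R_v\ge\tfrac12\bigotimes_uP_u,\qquad R_v\ge K^{-3}\,J_{uu'}\otimes\bigotimes_{u''\ne u,u'}P_{u''}. \tag{5}$$

The NO distribution is $\Phi_{\rm root}(y)$ with $y$ uniform.

### D. Planting the Iceberg

By Auerbach's lemma and the Hahn–Banach theorem, $V_j$ has a basis $(\phi_a)$ with $\|\phi_a\|_1=1$ and dual vectors $\omega_a\in[-1,1]^n$. Here duality means $\operatorname{avg}_x\omega_a(x)\phi_b(x)=\mathbf 1\{a=b\}$. Put

$$\pi_j(i,x)=\sum_a\phi_a(i)\omega_a(x),\qquad(\Pi_jq)(i)=\operatorname{avg}_x\pi_j(i,x)q(x).$$

Then $\Pi_j$ is a projection onto $V_j$ of norm at most $\dim V_j$, so

$$\|q-\Pi_jq\|_1\le K^2\operatorname{dist}(q,V_j). \tag{6}$$

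Let $\chi_j(i)$ be the indicator of $\sum_a|\phi_a(i)|\le K^3$. By Markov's inequality, it vanishes for at most a $1/K$ fraction of the elements $i$.

Call a node of height $h/4$ a *block*. It has $1/\delta$ leaves. To *plant* $i$ in a block $u$, draw its input with the following density relative to uniform:

$$d_u^i(y)=1+\rho\sum_{j\preceq u}\chi_j(i)\big(n\mathbf 1\{y_j=i\}-\pi_j(i,y_j)\big).$$

Each summand has mean zero because $\Pi_j$ fixes the constants. Since $\rho K^3/\delta\le1$,

$$\rho n\sum_{j\preceq u}\chi_j(i)\mathbf 1\{y_j=i\}\ \le\ d_u^i(y)\ \le\ 2+\rho n\sum_{j\preceq u}\mathbf 1\{y_j=i\}. \tag{7}$$

In particular, $d_u^i$ is a probability density.

We plant $i$ in all blocks, except that we give up in subtrees where it would be too visible. For a signed measure $X$, write $|X|=\sum_w|X(w)|$. For a node $v$ whose subtree contains $k$ blocks, where $1\le k\le\delta^{-3}$, put

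$$\gamma_k=\min\{\delta^2k,\sqrt{\delta^3k}\},\qquad\text{so that}\quad\delta^3k\le\gamma_k\le1 .$$

Working upward, we define an input distribution $Y_v^i$ and a decomposition

$$\Delta_v^i:=(\text{law of }W_v\text{ under }Y_v^i)-P_v=A_v^i+B_v^i+C_v^i$$

into signed measures, each of total sum zero.

At a block, $Y_v^i$ has density $d_v^i$, and we set $A_v^i=\Delta_v^i$ and $B_v^i=C_v^i=0$.

At a higher node, $Y_v^i$ is the product of the children's distributions. With $\mathcal M_v'=(1-1/K)\mathcal M_v$, we have

$$\Delta_v^i=\mathcal M'_v\Big(\bigotimes_u(P_u+\Delta_u^i)-\bigotimes_uP_u\Big).$$

Let $[X_u]$ and $[X_uX_{u'}]$ denote tensor products with the indicated factors, and with $P_{u''}$ in every other position $u''$. Set

$$A_v^i=\mathcal M_v'\sum_u[A_u^i],\qquad B_v^i=\mathcal M_v'\Big(\sum_u[B_u^i]+\sum_{\{u,u'\}}[A_u^iA_{u'}^i]\Big),$$

and let $C_v^i$ be the remainder.

At both kinds of node we then test whether

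$$|A_v^i|\le\theta\delta\qquad\text{and}\qquad|B_v^i|+|C_v^i|\le\theta\gamma_k. \tag{8}$$

If the test fails, we *abandon* $i$ at $v$. This means that we reset $Y_v^i$ to the uniform distribution and the three measures to zero. After this step (8) holds for every $i$, so the iceberg is invisible at the root by construction. It remains to show that abandonment is rare.

### E. Analysis

*Lemma 6:* At each node, at most a $12h/K$ fraction of the elements are abandoned.

*Proof:* We prove by induction on height that, before the test at $v$,

$$\operatorname{avg}_i|A_v^i|\le\frac{\theta\delta}K,\qquad\operatorname{avg}_i|B_v^i|\le\frac{\theta\gamma_k}K,\qquad\operatorname{avg}_i|C_v^i|\le\frac{10h\,\theta\delta^3k}K. \tag{9}$$

Markov's inequality then gives the lemma. Every estimate below remains valid after abandonment, which only replaces measures by zero.

*1) The first-order term.* The law of $W_v$ given $y_j=x$, with the other inputs uniform, is $w\mapsto P_v(w)q_{v,j}^w(x)$. It follows that

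$$A_v^i(w)=\rho P_v(w)\sum_{j\preceq v}\chi_{v,j}(i)\,\big(q_{v,j}^w-\Pi_jq_{v,j}^w\big)(i), \tag{10}$$

where $\chi_{v,j}(i)$ is $\chi_j(i)$, or zero if $i$ has already been abandoned at an ancestor of $j$. At a block, (10) is the definition of $d_v^i$. It passes to the parent by linearity: the contribution of $D_v$ cancels because each summand of the planted density has mean zero.

By (6) and Lemma 4,

$$\operatorname{avg}_i|A_v^i(w)|\le\rho K^4P_v(w). \tag{11}$$

Since $\rho K^4=\theta\delta/K$, this proves the first part of (9).

*2) The second-order term.* By (8) at the children, the new products in $B_v^i$ have total size at most $K^2\theta^2\delta^2$. Summing over at most $h$ levels gives

$$\operatorname{avg}_i|B_v^i|\le hK^2\theta^2\delta^2k\le\theta\delta^2k/K. \tag{12}$$

For the other half of the minimum in $\gamma_k$, define a norm on families $X=(X^i)$ of signed measures by

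$$\|X\|_P^2=\sum_w\frac{(\operatorname{avg}_i|X^i(w)|)^2}{P(w)}.$$

Cauchy–Schwarz gives $\operatorname{avg}_i|X^i|\le\|X\|_P$. It also gives $\|\mathcal MX\|_{\mathcal MP}\le\|X\|_P$ for every Markov kernel $\mathcal M$.

First consider the new products. Take two children $u,u'$, each with $s\le k/\delta$ leaves, and use the notation of Lemma 5. We have $\sum_jq_{u,j}^w(i)=np_w(i)$, and $|(\Pi_jq_{u,j}^w)(i)|\le K^3$ when $\chi_j(i)=1$. So (10) gives

$$\frac{|A_u^i(w)|}{P_u(w)}\le\rho\,np_w(i)\mathbf 1\{i\in H_w\}+2\rho sK^3 .$$

For nonnegative numbers, $x\le a+b$ and $x'\le a'+b$ imply $xx'\le aa'+b(x+x')$. Using this, then (11) and Lemma 5, we obtain

$$\begin{aligned}\operatorname{avg}_i|A_u^i(w)A_{u'}^i(w')|&\le\rho^2P_u(w)P_{u'}(w')\Big(n\sum_{i\in H_w\cap H'_{w'}}p_w(i)p'_{w'}(i)+4sK^7\Big)\\&\le\rho^2s\big(400\sigma J_{uu'}(w,w')+4K^7P_u(w)P_{u'}(w')\big).\end{aligned}$$

By (5), the average over $i$ of the absolute value of $[A_u^iA_{u'}^i]$ is pointwise at most $\rho^2sK^8R_v$. By (8), its total sum is at most $\theta^2\delta^2$. Hence

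$$\|[A_uA_{u'}]\|_{R_v}^2\le\rho^2sK^8\theta^2\delta^2\le K^{-10}\theta^2\delta^3k. \tag{13}$$

Next consider the inherited terms. Let $X=\mathcal M_v\sum_u[B_u]$. Let $W$ be the result of applying $\mathcal M_v$ to independent $W_u\sim P_u$, and let $P^\times$ be its law. Define vectors $Z_u$, indexed by messages $w$, by

$$Z_u(w)=\operatorname{avg}_i\ \operatorname{sign}(X^i(w))\,\frac{B_u^i(W_u)}{P_u(W_u)} .$$

They are independent and centered, and $\mathbb E\|Z_u\|_\infty^2\le\|B_u\|_{P_u}^2$. Moreover,

$$\frac{\operatorname{avg}_i|X^i(w)|}{P^\times(w)}=\mathbb E\Big[\sum_uZ_u(w)\Bigm|W=w\Big].$$

Jensen's inequality and Fact 3 give $\|X\|_{P^\times}^2\le6\sigma\sum_u\|B_u\|_{P_u}^2$. Since $P_v\ge(1-1/K)P^\times$, we also have $\|(1-1/K)X\|_{P_v}\le\|X\|_{P^\times}$.

Adding the fewer than $K^2$ products bounded in (13) yields

$$\|B_v\|_{P_v}\le\sqrt{6\sigma K}\,\max_u\|B_u\|_{P_u}+K^{-3}\theta\sqrt{\delta^3k}.$$

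Each child has $k/K$ blocks. By induction and (1),

$$\|B_v\|_{P_v}\le h(6\sigma)^{h/2}K^{-3}\theta\sqrt{\delta^3k}\le\theta\sqrt{\delta^3k}/K .$$

Together with (12), this proves the second part of (9).

*3) The remainder.* Before $\mathcal M'_v$ is applied, $C_v^i$ consists of the terms $[C_u^i]$, the differences $[\Delta_u^i\Delta_{u'}^i]-[A_u^iA_{u'}^i]$, and the products with at least three factors $\Delta_u^i$.

Put $x=\theta\delta$ and $z=\theta\gamma_k$. Each of $xz$, $z^2$, $x^3$ and $z^3$ is at most $\theta^2\delta^3k$, and $K(x+z)\le1$. By (8) at the children, the last two kinds of term have total size at most

$$\binom K2(2xz+z^2)+K^3(x+z)^3\le10K^3\theta^2\delta^3k=10\,\theta\delta^3k/K .$$

This is linear in $k$, so summing over at most $h$ levels proves the third part of (9). ∎

### F. Completing the Proof

*Proof of Theorem 1:* Call a leaf $j$ *live* for $i$ if $\chi_j(i)=1$ and $i$ is abandoned at no ancestor of $j$. By Lemma 6, each leaf is live for all but a $(1+12h^2)/K=o(1)$ fraction of the elements. Fix an $i$ for which at least $N/2$ leaves are live. The YES distribution is $\Phi_{\rm root}(y)$ with $y\sim Y_{\rm root}^i$.

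We first check that $i$ is frequent. The blocks are independent under $Y^i_{\rm root}$. By (7), a block contains $i$ with probability at least $\rho$ times its number of live leaves. Also

$$\rho N=K^{-9}N^{3/4}\ge2^{-h}n^{3/4-3\epsilon/4-9/h}\ge2^{-h}n^{3/4-\epsilon+\epsilon/40}.$$

By the Chernoff bound, $y$ contains at least $\rho N/4$ copies of $i$ with probability $1-o(1)$. The map $\Phi_{\rm root}$ discards any given entry with probability at most $h/K$. So, by Markov's inequality, at least $\rho N/8\ge4g\,n^{3/4-\epsilon}$ copies survive with probability $1-o(1)$.

Next we check that the other elements are rare. Fix all choices made by $\Phi_{\rm root}$ except the values it draws. Each leaf's final element is a copy of one *source*, which is either $y_j$ or a uniform value drawn at its lowest discarding ancestor. At most $N$ sources are used, and each feeds at most two leaves.

Any $g$ given sources all equal a given $i'\ne i$ with probability at most $(3/n)^g$, by the upper bound in (7). Under the NO distribution this holds for every $i'$. A union bound gives failure probability at most $n(3N/n)^g\le3^g/n$.

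Thus the two distributions produce valid NO and YES inputs with probability $1-o(1)$. The protocol's acceptance probabilities on them must differ by at least $1/3-o(1)$. But (8) gives $|\Delta_{\rm root}^i|\le2\theta=o(1)$, a contradiction. ∎

## IV. An Algorithm without Hash Functions

As in [1], the algorithm can take advantage of a bound on $F_1$. Let $L$ be a known number such that every input without an iceberg has $F_1\le L$. The choice $L=n\lambda T$ is always valid.

*Theorem 7:* For $\lambda\le10^{-4}$, there is a private-coin protocol that detects icebergs on every tree at cost

$$O\big((1+\lambda^{1/3}L/T)\log^3n+\log(L+T)\big).$$

In particular, cost $O((1+n\lambda^{4/3})\log^3n+\log T)$ suffices.

For larger $\lambda$, sending all counts truncated at $\lceil T\rceil$ already costs $\tilde O(n\lambda^{4/3})$.

### A. The Algorithm

Let $M=\lceil\lambda^{-2/3}\rceil$. Increase $L$, if necessary, to an integer at least $T\sqrt M$. This does not affect the claimed bound. Put

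$$G=\lceil L/M\rceil\ge2,\qquad\tau=\lceil2\log_2n\rceil+100,\qquad t=\lceil80\tau G\sqrt M/T\rceil .$$

Since $G\sqrt M\ge T$,

$$40\tau\sqrt M/T\le t/(2G)\le41\tau\sqrt M/T. \tag{14}$$

Regard the data as unit items. A summary stores the total number of items and a list of *repeats*. It also stores the size $a<G$ of one *open group* of items, together with $t$ independent uniform samples from that group if $a>0$. A single item forms an open group of size one. Each node merges its items and its children's summaries in any fixed order.

**Algorithm 1** MERGING TWO SUMMARIES

1. Add the totals and concatenate the lists.
2. Unite the open groups, of sizes $a_1$ and $a_2$, and set $a=a_1+a_2$. If $a>0$, fill each sample position independently from the same position of the first summary with probability $a_1/a$, and from the second otherwise.
3. If $a\ge G$, *close* the group as follows. Retain each sample independently with probability $a/(2G)$. For each element retained $x\ge2$ times, append $x-1$ copies to the list. Then empty the open group.
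4. If the total exceeds $L$, or the list is longer than $10^4\tau^2M\lambda L/T$, replace the summary by an alarm. An alarm survives all later merges.

The root closes its remaining group. It reports an iceberg if there is an alarm or if some element occurs at least $\tau$ times in the list.

### B. Proof of Theorem 7

*1) Communication cost.* The samples and the list contain $O(\tau^2\lambda^{1/3}L/T)$ identities of $O(\log n)$ bits each. The two counters take $O(\log L)$ bits.

*2) Analysis.* If $F_1>L$, the alarm is correct. Otherwise consider the execution with the limit on the list removed. The partition into groups does not depend on the coins, and there are at most $2M$ groups. If group $b$ contains $c_{b,i}$ copies of $i$, then the number $X_{b,i}$ of retained copies is binomial with parameters $t$ and $c_{b,i}/(2G)$. Different groups are independent.

Suppose that there is no iceberg. By (14), $\sum_bX_{b,i}$ has mean at most $41\tau\lambda\sqrt M\le\tau/6$. By the Chernoff bound it reaches $\tau$ with probability at most $2^{-\tau}$. The expected length of the list is at most

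$$\binom t2\sum_{b,i}\Big(\frac{c_{b,i}}{2G}\Big)^2\le\frac12\Big(\frac t{2G}\Big)^2\lambda TL\le841\,\tau^2M\lambda L/T .$$

So the false positive probability is at most $n2^{-\tau}+0.085<0.1$.

Now let $i$ be an iceberg. Write $X_b=X_{b,i}$, $\mu_b=\mathbb EX_b$ and $\mu=\sum_b\mu_b\ge40\tau\sqrt M$. The list contains $Z=\sum_b(X_b-1)_+$ copies of $i$. We have

$$\mathbb E(X_b-1)_+\ge\tfrac12\mathbb E[X_b\mathbf 1\{X_b\ge2\}]=\tfrac12\mu_b\big(1-(1-\mu_b/t)^{t-1}\big)\ge\tfrac12\mu_b(1-e^{-\mu_b/2}).$$

The groups with $\mu_b\ge\mu/(4M)$ account for at least half of $\mu$. Hence

$$\mathbb EZ\ge\frac\mu4\big(1-e^{-\mu/(8M)}\big)\ge\frac\mu8\min\Big\{1,\frac\mu{8M}\Big\}\ge5\tau .$$

Omitting one sample changes $(X_b-1)_+$ only if that sample is a retained $i$ and $X_b\ge2$, and then by one. The Efron–Stein inequality therefore gives

$$\operatorname{Var}Z\le\sum_b\mathbb E[X_b\mathbf 1\{X_b\ge2\}]\le2\,\mathbb EZ .$$

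By Chebyshev's inequality, $\Pr[Z<\tau]\le8/\mathbb EZ<0.02$. Restoring the limit on the list can only turn the answer into a report of an iceberg. ∎

## V. Consequences

### A. The Threshold

Fix $\alpha>0$, let $1/\lambda=n^\alpha$, and suppose that $\log n\le\lambda T\le n^{O(1)}$. By Corollary 2 and Theorem 7, private-coin protocols of polylogarithmic cost exist on all trees if and only if $\alpha\ge3/4$. For $\alpha<3/4$ the cost is $n^{\Omega(1)}$.

### B. Mergeable Summaries for Heavy Hitters

A mergeable summary [5] whose construction and merges use independent coins is a private-coin protocol on every tree.

*Corollary 8:* Fix $p>4/3$. Any such summary that distinguishes $\max_ic_i\ge\frac12\|c\|_p$ from $\max_ic_i\le\frac14\|c\|_p$ with probability $2/3$ needs $n^{\Omega(1)}$ bits, even for data consisting of at most $n$ unit insertions. Here $\|c\|_p=(\sum_ic_i^p)^{1/p}$.

*Proof:* Apply Theorem 1 with $\epsilon=\min\{1/4,\ 3/4-1/p\}$. In the NO case, $\max_ic_i\le2g$ and $\|c\|_p\ge N^{1/p}$. In the YES case, one count exceeds $n^{1/p}$, while the others have norm at most $2gN^{1/p}=o(n^{1/p})$. ∎

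For $p=2$, CountSketch [3] and the tug-of-war sketch [2] solve this task with $O(\log^2n)$ bits and a common seed. The seed is thus responsible for an exponential saving.

### C. Short or Disclosed Seeds

A protocol of cost $S$ with $b$ shared random bits gives a private-coin protocol of cost $2^bS$: run it for every seed, and let the root choose one run at random. Under the hypotheses of Corollary 2, polylogarithmic cost therefore requires $b=\Omega(\epsilon^2\log n)$.

Fixing the seed also leaves a private-coin protocol. Hence Corollary 2 applies to seeds of any length if correctness is required on inputs chosen with knowledge of the seed.

## VI. Background and Related Work

The gap model, its use of $F_1$, and its extension to trees are taken from [1]. The lower bound there rests on multiparty disjointness [7], and the optimal disjointness bound of Gronemeier [8] and Jayram [9] improves it to $\Omega(n\lambda^2)$. Kamath, Price and Woodruff [4] proved that "mostly" disjointness needs $\Omega(n)$ bits deterministically. With $\Theta(1/\lambda)$ nodes this gives $\Omega(n\lambda)$ bits on some link. Their bound for randomized protocols holds with public coins, and at constant error it again gives $\Omega(n\lambda^2)$.

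The closest earlier separation is due to Feldman, Muthukrishnan, Sidiropoulos, Stein and Svitkina [10]. They showed that private-coin aggregation needs $\Omega(\sqrt n)$ bits to test whether all counts are even. Their proof reduces from two-party simultaneous equality [11], [12].

A two-party argument cannot work for the present problem. With fewer than $1/\lambda$ data-holding nodes, an iceberg has local count above $\lambda T$ somewhere, and one bit per link suffices. Our hard inputs are also easy on a star, where each leaf sends its element. On a path, a seed can travel with the sketch. Theorem 1 instead exploits the repeated merging of independently randomized summaries.

Choosing a perturbation in directions that a private-coin protocol cannot see is an idea we take from Acharya, Canonne and Tyagi [13]. Acharya and Sun [14] prove a logarithmic lower bound for private-coin heavy hitters. Both papers concern users who report directly to a server. Lemmas 3 and 4 supply the structure needed to carry the idea through a tree.

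Our planted input is a variant of the needle distribution (see Lovett and Zhang [15]). The algorithm combines two familiar tools, mergeable random samples [5] and collision counting [16].

## VII. Conclusion

The guarantee of [1], the same near-optimal cost on every tree, cannot be retained without shared randomness. Private coins recover exactly half of the improvement in the exponent of the critical gap, moving it from $1$ to $3/4$, whereas shared coins move it to $1/2$.

Two questions remain open. The first is whether $n\lambda^{4/3}$ is the right cost, up to subpolynomial factors, throughout the range below the threshold. The second is whether Corollary 8 extends to $1<p\le4/3$, where elements inside the gap may give the adversary more room.

## References

[1] H. Zhao, A. Lall, M. Ogihara, and J. Xu, "Global iceberg detection over distributed data streams," in *Proc. ICDE*, 2010.

[2] N. Alon, Y. Matias, and M. Szegedy, "The space complexity of approximating the frequency moments," in *Proc. STOC*, 1996.

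[3] M. Charikar, K. Chen, and M. Farach-Colton, "Finding frequent items in data streams," *Theoretical Computer Science*, vol. 312, 2004.

[4] A. Kamath, E. Price, and D. P. Woodruff, "A simple proof of a new set disjointness with applications to data streams," in *Proc. CCC*, 2021. arXiv:2105.11338.

[5] P. K. Agarwal, G. Cormode, Z. Huang, J. M. Phillips, Z. Wei, and K. Yi, "Mergeable summaries," *ACM Transactions on Database Systems*, vol. 38, 2013.

[6] L. Dümbgen, S. A. van de Geer, M. C. Veraar, and J. A. Wellner, "Nemirovski's inequalities revisited," *American Mathematical Monthly*, vol. 117, 2010.

[7] A. Chakrabarti, S. Khot, and X. Sun, "Near-optimal lower bounds on the multi-party communication complexity of set disjointness," in *Proc. CCC*, 2003.

[8] A. Gronemeier, "Asymptotically optimal lower bounds on the NIH-multi-party information complexity of the AND-function and disjointness," in *Proc. STACS*, 2009. arXiv:0902.1609.

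[9] T. S. Jayram, "Hellinger strikes back: A note on the multi-party information complexity of AND," in *Proc. APPROX-RANDOM*, 2009.

[10] J. Feldman, S. Muthukrishnan, A. Sidiropoulos, C. Stein, and Z. Svitkina, "On the complexity of processing massive, unordered, distributed data," arXiv:cs/0611108.

[11] I. Newman and M. Szegedy, "Public vs. private coin flips in one round communication games," in *Proc. STOC*, 1996.

[12] L. Babai and P. G. Kimmel, "Randomized simultaneous messages: Solution of a problem of Yao in communication complexity," in *Proc. CCC*, 1997.

[13] J. Acharya, C. L. Canonne, and H. Tyagi, "Inference under information constraints I: Lower bounds from chi-square contraction," *IEEE Transactions on Information Theory*, vol. 66, 2020.

[14] J. Acharya and Z. Sun, "Communication complexity in locally private distribution estimation and heavy hitters," in *Proc. ICML*, 2019. arXiv:1905.11888.

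[15] S. Lovett and J. Zhang, "Streaming lower bounds and asymmetric set-disjointness," in *Proc. FOCS*, 2023. arXiv:2301.05658.

[16] O. Goldreich and D. Ron, "On testing expansion in bounded-degree graphs," ECCC Report TR00-020, 2000.
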